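# Syllogisms in Rudimentary Linear Logic, by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Pagnan's theorem that a syllogism is provable in the fragment $\mathrm{RLL}^\bot$ of intuitionistic linear logic exactly when it is provable in his calculus of linear diagrams. The three letters are distinct atoms, and each premise, existential import included, is used exactly once. Both kinds of provability turn out to be equivalent to one equation in a free abelian group. The extension to De Morgan syllogisms, in which each letter is complemented either everywhere or nowhere outside the import, is obtained by substitution. Two examples show that the equivalence fails in both directions if complements may be placed arbitrarily.

## 1 Introduction

In [1], Pagnan reads syllogisms both as sequents of a linear logic $\mathrm{RLL}^\bot$ and as inferences between diagrams of arrows and bullets. His main results, which close sections 6 and 8 of that paper, say that the two readings have the same provable syllogisms. The diagrammatic system is $\mathrm{SYLL}^+$ for traditional syllogisms and $\mathrm{SYLL}^{+*}$ for De Morgan's.

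His proof compares each calculus with a table of valid moods. It uses a case analysis of the provable sequents, two classification theorems from [2], and four further lemmas listing thirty-two configurations of De Morgan premises.

We compare the two calculi directly. In a provable sequent the signed numbers of atoms on the two sides agree. This equation forces the diagram of the premises to reduce to that of the conclusion, and following the arrows of such a diagram gives back a sequent proof. The De Morgan case takes one more lemma. The argument is self-contained and uses no table of moods, no semantics and no cut elimination.

### 1.1 Structure of the paper

Section 2 discusses earlier work, and section 3 defines the syllogisms under consideration. Section 4 introduces the equation. Section 5 proves the traditional case, theorem 5.6, and deduces the list of moods from it. Section 6 proves the De Morgan case, theorem 6.3, and gives the two counterexamples.

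## 2 Contextualization and motivation

Two known ways of counting lie behind the proof. One is van Benthem's count invariant [5]: in a provable multiplicative sequent, each atom has as many positive as negative occurrences. The other is Sommers' plus-minus term logic [6], which writes "every $S$ is $P$" as $P-S$ and "some $S$ is $P$" as $P+S$, and tests inferences by addition. The weight used below is van Benthem's count. It becomes Sommers' transcription when $\bot$ is set to zero.

On the diagrammatic side, Pagnan rejects invalid moods by counting bullets [2]. In [3] he treats his calculus as a rewriting system, and lemma 3.1 there describes the runs of arrows that appear in the last part of our proof of theorem 5.6. The linear formulas for the categorical propositions were also found by Abrusci, whose work with classical proof-nets is described in [1]. Producing new syllogisms by substituting complements for terms goes back to De Morgan.

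The observation added here is that, when $\bot$ is counted as an atom, the count of a traditional categorical formula can be read from its diagram and also determines that diagram. This makes van Benthem's necessary condition sufficient for syllogisms, in both calculi.

## 3 Preliminaries on syllogistics

Fix three distinct *letters* $S,M,P$. A *term* is a letter $X$ or its *complement* $x$. For terms $u,v$, the *propositions* with subject $u$ and predicate $v$ are $\mathbf A_{uv}$, "each $u$ is $v$", and $\mathbf I_{uv}$, "some $u$ is $v$". A proposition is *traditional* if its subject is not complemented.

**Definition 3.1.** A *syllogism* is an argument $F_1,F_2\therefore C$ of traditional propositions, where $F_1$ has the letters $M,P$ in either order, $F_2$ has the letters $S,M$ in either order, and $C$ has subject $S$ and predicate $P$ or $p$. A *strengthened* syllogism has one more premise $\mathbf I_{XX}$, the *import*, with $X\in\{S,M,P\}$.

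**Definition 3.2.** A *De Morgan syllogism* has the same layout, but is built with $\mathbf A$ and $\mathbf I$ on three fixed terms, one from each of $\{S,s\}$, $\{M,m\}$, $\{P,p\}$. Subjects may now be complemented. A *strengthened* De Morgan syllogism has one more premise, which may be any $\mathbf I_{XX}$ or $\mathbf I_{xx}$.

This is how we read the definition in [1, section 8], which asks for three terms among the six. All the De Morgan syllogisms tabulated there are of this kind. Remark 6.5 deals with the looser reading in which a letter may change sign.

## 4 Syllogistics in rudimentary linear logic

**Definition 4.1** ([1], after [4]). The formulas of $\mathrm{RLL}^\bot$ are built from atoms by $\otimes$ and $\multimap$. One atom is $\bot$, which has no special rule, and $A^\bot$ abbreviates $A\multimap\bot$. Antecedents are multisets. The axioms are $A\vdash A$, and the rules are

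$$\frac{\Gamma,A,B\vdash C}{\Gamma,A\otimes B\vdash C}\,(\otimes\mathrm L)\qquad\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma,\Delta\vdash A\otimes B}\,(\otimes\mathrm R)$$

$$\frac{\Gamma\vdash A\quad\Delta,B\vdash C}{\Gamma,\Delta,A\multimap B\vdash C}\,(\multimap\mathrm L)\qquad\frac{\Gamma,A\vdash B}{\Gamma\vdash A\multimap B}\,(\multimap\mathrm R).$$

We regard $S,M,P$ as distinct atoms other than $\bot$. An argument becomes a sequent by reading $x$ as $X^\bot$, $\mathbf A_{uv}$ as $u\multimap v$, and $\mathbf I_{uv}$ as $u\otimes v$.

**Definition 4.2.** The *weight* of a formula lies in the free abelian group on the atoms, $\bot$ included. It is defined by

$$w(\alpha)=\alpha,\qquad w(A\otimes B)=w(A)+w(B),\qquad w(A\multimap B)=w(B)-w(A).$$

The weight of a multiset is the sum of the weights of its members. A sequent $\Gamma\vdash C$ is *balanced* if $w(\Gamma)=w(C)$.

**Lemma 4.3** (van Benthem). *Every provable sequent is balanced.*

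*Proof.* Axioms are balanced. For each rule, adding the equations of the upper sequents and rearranging gives the equation of the lower one. ∎

## 5 The diagrammatic calculus

We recall both diagrammatic systems of [1].

**Definition 5.1.** A *diagram* is a row of letters and bullets, beginning and ending with a letter, with an arrow $\to$ or $\leftarrow$ between neighbours. Its *reversal* is its mirror image. A bullet is a *sink* if both its arrows enter it, and a *source* if both leave it.

The diagram of $\mathbf A_{uv}$ is $u\to v$ and that of $\mathbf I_{uv}$ is $u\leftarrow\bullet\to v$. Here a complement $x$ is written $X\to\bullet$ at the left end and $\bullet\leftarrow X$ at the right end.

For the traditional propositions this gives:

| proposition | formula | diagram | weight |
|---|---|---|---|
| $\mathbf A_{XY}$ | $X\multimap Y$ | $X\to Y$ | $-X+Y$ |
| $\mathbf A_{Xy}$ | $X\multimap Y^\bot$ | $X\to\bullet\leftarrow Y$ | $-X-Y+\bot$ |
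| $\mathbf I_{XY}$ | $X\otimes Y$ | $X\leftarrow\bullet\to Y$ | $X+Y$ |
| $\mathbf I_{Xy}$ | $X\otimes Y^\bot$ | $X\leftarrow\bullet\to\bullet\leftarrow Y$ | $X-Y+\bot$ |

Every bullet in the table is a source or a sink, and the weight can be read from the diagram or its reversal:

> **(W)** An end letter has sign $+$ if its arrow enters it and sign $-$ otherwise. The coefficient of $\bot$ is the number of sinks.

**Definition 5.2.** The rules of $\mathrm{SYLL}^+$ are:

- *reversal*, in either direction, of the diagram of a traditional proposition;
- *concatenation*, which joins $\mathcal DX$ and $X\mathcal E$ into $\mathcal DX\mathcal E$;
- *deletion*, which replaces a part $\to X\to$ by $\to$, or a part $\leftarrow X\leftarrow$ by $\leftarrow$.

The system $\mathrm{SYLL}^{+*}$ allows reversal for all propositions. It also has the rule $(*)$, which replaces a part $\bullet\leftarrow X\to\bullet$ by $X$.

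A *stretch* of a diagram is the part from one letter to the next. A diagram is *well-formed* if each stretch is the diagram of a proposition or its reversal, the proposition being traditional in the case of $\mathrm{SYLL}^+$. A *proof* of an argument is a tree of well-formed diagrams built by the rules, whose root is the conclusion and whose leaves are the premises, each taken once.

**Remark 5.3.** In [1] the leaf for the import is drawn as an axiom. It must still be one of the listed premises. Otherwise the unbalanced argument $\mathbf A_{MP},\mathbf A_{SM}\therefore\mathbf I_{SP}$ would have a diagrammatic proof, and the equivalence would fail.

We call deletions and applications of $(*)$ *steps*, and a sequence of steps a *rewriting*. The form of the two rules shows:

> **(K)** A step at one occurrence of a letter keeps the directions of the arrows at every other occurrence of a letter, and at every bullet that remains.

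**Definition 5.4.** The *chain* of an argument is the diagram from $S$ to $P$ obtained by concatenating $F_2$ and $F_1$, reversed where necessary. If there is an import on the letter $X$, its diagram is inserted at $X$.

For example, the chain of $\mathbf A_{Mp},\mathbf A_{MS},\mathbf I_{MM}\therefore\mathbf I_{Sp}$ is

$$S\leftarrow M\leftarrow\bullet\to M\to\bullet\leftarrow P.$$

**Lemma 5.5.** *In either diagrammatic system, the chain of a provable argument rewrites to its conclusion by steps of that system. Conversely, any such rewriting in which no $(*)$ follows a deletion gives a proof.*

*Proof.* Steps are local, leave the end letters in place, and have steps as their mirror images. By induction, each node of a proof is therefore obtained by rewriting a concatenation of the leaves above it, some of them reversed. At the root this concatenation goes from $S$ to $P$ and uses each premise once. The diagram of an import is its own reversal, so the only such concatenation is the chain.

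Conversely, form the chain and carry out the rewriting. Only well-formedness needs checking. Record a stretch by its word of arrows. The words allowed in $\mathrm{SYLL}^+$ are the alternating ones of length at most three, and $\mathrm{SYLL}^{+*}$ adds

$$\to\to,\qquad\leftarrow\leftarrow,\qquad\to\to\leftarrow,\qquad\to\leftarrow\leftarrow,\qquad\to\leftarrow\to\leftarrow.$$

Both sets are closed under taking nonempty contiguous subwords. During the $(*)$ steps each stretch gives such a subword of a premise or its reversal. During the deletions it gives such a subword of the conclusion. ∎

**Theorem 5.6.** *For a syllogism, strengthened or not, the following are equivalent:*

1. *it is provable in $\mathrm{RLL}^\bot$;*
2. *it is balanced;*
3. *it is provable in $\mathrm{SYLL}^+$.*

*Proof.* By lemma 5.5, condition 3 says that deletions turn the chain into the conclusion $C$.

**1 ⇒ 2.** This is lemma 4.3.

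**2 ⇒ 3.** Each letter $X$ occurs in exactly two of $F_1,F_2,C$. We compare its coefficients on the two sides, using (W).

Suppose that there is no import on $X$. If $X=M$, its two signs are opposite, so one arrow enters $M$ and one leaves it. If $X$ is $S$ or $P$, its two signs agree, so the chain and $C$ have the same arrow at that end.

An import on $X$ adds $2X$ to the premises. This forces $X$ to have sign $-$ wherever it occurs in $F_1,F_2$, and sign $+$ if it occurs in $C$. Both arrows of $X\leftarrow\bullet\to X$ enter $X$. So again each interior occurrence has one entering and one leaving arrow, and an end occurrence has the same arrow as in $C$.

By (K) we can now delete all the interior letters. The resulting diagram $D$ has the same end arrows as $C$. By the coefficient of $\bot$, it also has the same number of sinks. In both diagrams every bullet is a source or a sink, so the arrows alternate and

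$$\text{number of arrows}=2\cdot(\text{number of sinks})+(\text{number of end letters entered by an arrow}).$$

Thus $D$ and $C$ are alternating, equally long, and begin with the same arrow. Hence $D=C$.

**3 ⇒ 1.** From $\Gamma\vdash A$, the rule $(\multimap\mathrm L)$ gives $\Gamma,A\multimap B\vdash B$, and in particular $\Gamma,A^\bot\vdash\bot$. Using it once more, from $\Gamma\vdash U$ and $\Delta\vdash V$ we get $\Gamma,\Delta,E\vdash\bot$, where $E$ is either $U\multimap V^\bot$ or $V\multimap U^\bot$.

Write $X\Rightarrow Y$, or $Y\Leftarrow X$, for a run $X\to\cdots\to Y$ of zero or more premises without bullets. Each part of a chain shown on the left below gives the provable sequent on the right, where $\Gamma$ consists of the premises in that part:

$$\begin{array}{lll}
\text{(a)}&X\Rightarrow Y&\qquad\Gamma,X\vdash Y\\
\text{(b)}&X\Rightarrow U\to\bullet\leftarrow V\Leftarrow P&\qquad\Gamma,X\vdash P^\bot\\
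\text{(c)}&X\Leftarrow P&\qquad\Gamma,X^\bot\vdash P^\bot.
\end{array}$$

Indeed, (a) follows by induction along the run. For (b) and (c), apply (a) to each run, derive $\bot$ as above, and discharge $P$ by $(\multimap\mathrm R)$.

The chain is $C$ with letters inserted into its arrows. Let $Q\in\{P,P^\bot\}$ be the predicate of $C$. If $C$ is $S\multimap Q$, the whole chain has the form (a) or (b) with $X=S$, and $(\multimap\mathrm R)$ finishes the proof.

If $C$ is $S\otimes Q$, the chain has exactly one source. It lies in a premise $U\leftarrow\bullet\to V$ or $U\leftarrow\bullet\to\bullet\leftarrow V$. Up to the order of the factors this premise is $U\otimes R$, with $R=V$ or $R=V^\bot$ respectively. The part to its left is a run $S\Leftarrow U$, which gives $\Gamma,U\vdash S$. The part to its right gives $\Delta,R\vdash Q$, by (a) or (b) if $R=V$ and by (c) if $R=V^\bot$. Now $(\otimes\mathrm R)$ and $(\otimes\mathrm L)$ give $\Gamma,\Delta,U\otimes R\vdash S\otimes Q$. ∎

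The table of moods, which is the starting point in [1], is now a consequence. It is not needed for theorem 6.3.

**Corollary 5.7.** *The provable syllogisms are the fifteen traditionally valid moods, and the provable strengthened syllogisms are the nine traditional moods that require import.*

*Proof.* The four possible conclusions have eight arrows in all. Inserting $M$ into one of them gives the eight chains on the left below. With an import, the source must lie between two copies of one letter, which gives the six chains on the right. A stretch $\leftarrow\bullet\to$ or $\to\bullet\leftarrow$ between distinct letters represents two propositions, according to which letter is the subject.

| chain | moods | chain with import | moods |
|---|---|---|---|
| S→M→P | Barbara | S←•→S→M→P | Barbari |
| S→M→•←P | Celarent, Cesare | S←M←•→M→P | Darapti |
| S→•←M←P | Camestres, Camenes | S←M←P←•→P | Bramantip |
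| S←M←•→P | Disamis, Dimaris | S←•→S→M→•←P | Celaront, Cesaro |
| S←•→M→P | Darii, Datisi | S←•→S→•←M←P | Camestros, Camenos |
| S←M←•→•←P | Bocardo | S←M←•→M→•←P | Felapton, Fesapo |
| S←•→M→•←P | Ferio, Festino, Ferison, Fresison | | |
| S←•→•←M←P | Baroco | | |

∎

## 6 Extension to De Morgan's syllogistics

Let $\sigma$ be a syllogism, possibly strengthened, and let $L$ be a set of letters that are nowhere complemented in $\sigma$. Write $\sigma^L$ for the result of complementing every occurrence of the letters in $L$. The De Morgan syllogisms are exactly the arguments $\sigma^L$ in which $\sigma$ is unstrengthened and has no complements at all. We first describe the effect of this substitution on diagrams.

**Definition 6.1.** A diagram is *plain* if each of its bullets is a source or a sink. To *mark* an occurrence of a letter $X$ is to replace it by $X\to\bullet$ at the left end, by $\bullet\leftarrow X$ at the right end, and by $\bullet\leftarrow X\to\bullet$ in the interior.

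The chain of $\sigma$ is plain. The chain and conclusion of $\sigma^L$ are those of $\sigma$ with the letters of $L$ marked. The rule $(*)$ can remove an interior mark, and the next lemma shows that it has no other use.

**Lemma 6.2.** *Let $D'$ be a plain diagram $D$ with some occurrences marked. Suppose that $D'$ rewrites to a diagram $E'$ without interior letters. Then deletions turn $D$ into a diagram $E$ which becomes $E'$ when its ends are marked as in $D'$.*

*Proof.* We use induction on the number of steps, the case of none being trivial. If the first step acts at a marked occurrence, it is $(*)$ and just removes the mark. If it is a deletion at an unmarked occurrence, it is also a deletion in $D$, which stays plain. In both cases the induction hypothesis applies.

It remains to exclude $(*)$ at an unmarked occurrence $X$. Each of the two bullets involved receives an arrow from $X$. So it is either a sink of $D$ or part of the mark of a neighbouring letter, and in both cases its other arrow enters it too. The step therefore produces $\to X\leftarrow$. By (K), no later step can act at this occurrence. It survives in $E'$, a contradiction. ∎

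**Theorem 6.3.** *Let $\tau$ be a De Morgan syllogism in the sense of definition 3.2, strengthened or not. More generally, let $\tau$ be any $\sigma^L$ with $\sigma$ unstrengthened, together with at most one import $\mathbf I_{XX}$ or $\mathbf I_{xx}$. The following are equivalent:*

1. *$\tau$ is provable in $\mathrm{RLL}^\bot$;*
2. *$\tau$ is balanced;*
3. *$\tau$ is provable in $\mathrm{SYLL}^{+*}$.*

*Proof.* Let $\sigma$ be $F_1,F_2\therefore C$. On weights, complementing the letters of $L$ acts as the involutive automorphism $\varphi$ that sends $X$ to $\bot-X$ for $X\in L$ and fixes the other atoms.

*Suppose first that there is no import, or that the import is complemented exactly when its letter is in $L$.* After adding the uncomplemented import, if any, to $\sigma$, we have $\tau=\sigma^L$. Applying $\varphi$ shows that $\tau$ is balanced if and only if $\sigma$ is.

If they are balanced, theorem 5.6 gives a sequent proof of $\sigma$ and deletions turning its chain into $C$. Substituting $X^\bot$ for each $X\in L$ in the sequent proof gives condition 1. Removing the interior marks from the chain of $\tau$ by $(*)$, and then making the same deletions, gives condition 3 by lemma 5.5.

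Conversely, condition 1 implies balance by lemma 4.3. Under condition 3, lemmas 5.5 and 6.2 show that deletions turn the chain of $\sigma$ into $C$, so $\sigma$ is balanced by theorem 5.6.

*Suppose now that the import has the other sign.* We show that all three conditions fail. After applying $\varphi$, balance would read

$$w(F_1)+w(F_2)+2\bot-2X=w(C).$$

This is impossible, since $\bot$ has coefficient $0$ or $1$ in a traditional proposition. So conditions 2 and 1 fail. For condition 3, we check that the chain of $\tau$ cannot rewrite to its conclusion.

- Let the import be $\mathbf I_{xx}$ with $X\notin L$. Its diagram $X\to\bullet\leftarrow\bullet\to\bullet\leftarrow X$ is plain and has two sinks. So the chain is a plain diagram with at least two sinks, with the letters of $L$ marked. Deletions preserve sinks and $C$ has at most one, so lemma 6.2 excludes the rewriting.
- Let the import be $\mathbf I_{XX}$ with $X\in L$ equal to $S$ or $P$. The arrow at that end enters $X$ in the chain and leaves $X$ in the conclusion. So (K) excludes the rewriting.
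- Let the import be $\mathbf I_{MM}$ with $M\in L$. The only interior letters lie in the part $\bullet\leftarrow M\leftarrow\bullet\to M\to\bullet$. Each has an entering arrow, so $(*)$ never applies and these three bullets remain. Apart from the marks at the ends, the conclusion has at most two bullets. ∎

**Remark 6.4.** By this proof and corollary 5.7, the provable De Morgan syllogisms are the arguments $\sigma^L$ in which $\sigma$ is one of the eight moods without complements. All of them are valid, since substituting complements preserves validity. The table in [1, section 8] lists the instances of Barbara, Darii, Disamis and Barbari. The instances of Datisi, Dimaris, Darapti and Bramantip are provable in both calculi too.

**Remark 6.5.** If complements may be placed arbitrarily, neither kind of provability implies the other.

The chain of $\mathbf A_{mP},\mathbf A_{SM}\therefore\mathbf A_{sP}$ is $S\to M\to\bullet\to P$, and one deletion gives the conclusion. This argument is therefore provable in $\mathrm{SYLL}^{+*}$. Its premises have $M$ with total coefficient $2$, so it is not provable in $\mathrm{RLL}^\bot$. Pagnan notices this pair of premises and sets it aside because $M$ is complemented in only one of them [1, section 8].

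In the other direction, $\mathbf A_{PM},\mathbf A_{MS}\therefore\mathbf A_{sp}$ is provable in $\mathrm{RLL}^\bot$ by (c) and $(\multimap\mathrm R)$. Its chain $S\leftarrow M\leftarrow P$ admits only the step to $S\leftarrow P$, whereas its conclusion is $S\to\bullet\to\bullet\leftarrow P$. So a restriction on the middle term alone would not be enough.

## 7 Conclusions and further work

For traditional syllogisms, and for De Morgan syllogisms on three fixed terms, the sequent calculus and the diagrammatic calculus agree because both test the equation $w(\Gamma)=w(C)$. In the traditional case the coefficients of the letters determine the directions of the arrows, and the coefficient of $\bot$ then determines their number. The rule $(*)$ serves only to undo the substitution of complements. By remark 6.5, an equivalence for arbitrarily placed complements would require a change in the diagrammatic rules, which we have not pursued.
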